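# Coding for Sensing Between Transmitters That Cannot Hear Each Other: Bell Inequalities and a Sharp Factor of Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider integrated sensing and communication over finite memoryless two-user multiple-access channels that are *deaf*: the law of each transmitter's echo does not depend on the other transmitter's input, and the echoes are independent of the receiver's output given the inputs. On such channels, the inner bound of Ahmadipour, Wigger and Kobayashi and its improvement by Liu et al. reduce to the region of encoders that ignore their echoes. We show that coding over the echoes can nevertheless double the rates at fixed distortions, and that it can never do more. An echo that carries no signal between the transmitters is useful for some sensing task if and only if it violates a Bell inequality. For noiseless orthogonal links to the receiver, we give a single-letter formula for all that can be approached by adding such echoes. The gain appears in a linear radar model with two scatterers and BPSK inputs, where the transmitters beamform without learning anything about each other's messages.

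## I. Introduction

In integrated sensing and communication, a transmitter (Tx) sends data to a receiver (Rx) and estimates its environment from the echo. With a single Tx, the sensing performance depends only on the input distribution [1], [2]. On the multiple-access channel (MAC), the code matters as well. Kobayashi et al. [3] let each Tx decode part of the other's message from its echo. Ahmadipour, Wigger and Kobayashi [4] introduced *coding for sensing*, in which the Txs also exchange descriptions of their echoes; see also [5]. Liu et al. [6] added cooperative forwarding and private descriptions. Theirs is the largest single-letter inner bound that we know of.

All these schemes draw their sensing gain from information that flows between the Txs. We ask what coding for sensing can do when no information can flow. We also assume that the echoes are independent of the Rx's output given the inputs. This excludes the different gain of [7], where the Txs observe something that disturbs the Rx. For these *deaf* channels we prove the following.

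1. The inner bounds of [3]–[6] all equal the region of open-loop encoders (Proposition 1).
2. At fixed distortions, their rates can be improved by a factor of at most two (Theorem 1). This factor is attained. At fixed rates, a Hamming distortion arbitrarily close to one can be reduced to zero (Example 1).
3. A non-signaling echo gives a gain for some sensing task exactly when it violates a Bell inequality (Theorem 2).
4. For noiseless orthogonal links to the Rx, our outer bound is exactly what can be approached by adding non-signaling echoes (Theorem 3).
5. In a two-scatterer radar model with noiseless links and two probing subcarriers, the factor two is approached at low distortion. With sufficiently weak erasure links, a strict gain remains without any probing subcarriers (Theorem 4).

Nothing quantum is involved. The scatterers receive both waveforms, so a classical echo can act as a Popescu–Rohrlich (PR) box [8].

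The closest work outside sensing concerns terminals that are given non-signaling correlations as an external resource. Quek and Shor [9] and Leditzky et al. [10] turned nonlocal games into channels, and we use their idea in Theorem 2. Without distortion constraints, the rate bounds in Theorem 1 follow from Fawzi and Fermé [11]. Yao and Jafar [12] show that two is the extremal factor for the sum capacity of an assisted two-user MAC, using the same sum-product game as our Example 1. Here there is no external resource, and the converse must also control estimators that see the whole block.

Our radar scheme combines distributed computation with PR boxes [13], [14] and syndrome coding as used for the dirty MAC [15]. Its version without probing subcarriers borrows the dual codes of multiplicative secret sharing [16].

*Notations:* Logarithms have base 2, $h$ is the binary entropy function, and $\bar k:=3-k$. We write $\|P-Q\|$ for the total variation distance, $\mathbf 1$ for the all-one vector, and $\mathrm j$ for the imaginary unit.

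## II. System Model

We use the model of [4], with all alphabets finite. The state pairs $(S_{1,i},S_{2,i})$ are i.i.d., and the channel $P_{YZ_1Z_2|S_1S_2X_1X_2}$ is memoryless. The messages $W_1,W_2$ are independent and uniform, with rates $R_1,R_2$. Tx $k$ computes its input $X_{k,i}$ from $(W_k,Z_k^{i-1})$ and its estimate $\hat S_k^n$ from $(X_k^n,Z_k^n)$. The Rx decodes both messages from $Y^n$. The distortion functions $d_k$ take values in $[0,d_{\max}]$.

**Definition 1.** The capacity-distortion region $\mathcal{CD}$ is the closure of the set of tuples $(R_1,R_2,D_1,D_2)$ for which some sequence of codes has vanishing error probability and
$$\limsup_{n\to\infty}\frac1n\sum_{i=1}^n\mathbb E\,d_k(S_{k,i},\hat S_{k,i})\le D_k,\qquad k=1,2.$$

**Definition 2.** The *echo law* is $P_{Z_1Z_2|X_1X_2}$, with the states averaged out.

- It is *non-signaling* if $P_{Z_k|X_1X_2}=P_{Z_k|X_k}$ for $k=1,2$.
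- It is *local* if it can be realized as $Z_k=f_k(X_k,\Lambda)$, $k=1,2$, with a finite random variable $\Lambda$ independent of the inputs.

The channel is *decoupled* if $P_{YZ_1Z_2|X_1X_2}=P_{Y|X_1X_2}P_{Z_1Z_2|X_1X_2}$. It is *deaf* if it is decoupled and its echo law is non-signaling.

Local laws are non-signaling. They form a polytope, whose defining inequalities are the Bell inequalities.

For an observation $A$, let $\delta_k(A):=\min_\phi\mathbb E\,d_k(S_k,\phi(A))$. The *open-loop region* $\mathcal{CD}_{\rm ol}$ consists of the nonnegative tuples that satisfy, for some $P_TP_{X_1|T}P_{X_2|T}$ and $k=1,2$,
$$R_k\le I(X_k;Y|X_{\bar k}T),\quad R_1+R_2\le I(X_1X_2;Y|T),\quad D_k\ge\delta_k(T,X_k,Z_k).\tag{1}$$
It is achieved by ordinary MAC codes with symbol-wise estimators. The five bounds are averages over $T$ of continuous functions. Thus $|\mathcal T|\le6$ suffices, and the region is closed and convex.

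Let $\kappa$ be the largest value of $I(X_k;Z_{\bar k}|X_{\bar k})$ over $k$ and all input distributions. It is zero for deaf channels.

**Proposition 1.** *On a decoupled channel, every tuple in the inner bounds of [3, Thm. 2], [4, Thm. 1], [5, Thm. 3] and [6, Thm. 3] satisfies (1) up to $6\kappa$ in the rate constraints and $d_{\max}\sqrt\kappa$ in the distortion constraints. On a deaf channel, all four bounds equal $\mathcal{CD}_{\rm ol}$.*

Next, let $\mathcal{CD}_{\rm out}$ be the closure of the set of nonnegative tuples satisfying
$$R_k\le I(X_k;Y|T_{\bar k}),\qquad D_k\ge\delta_k(T_k,Z_k),\qquad k=1,2.\tag{2}$$
Here $T_1,T_2$ are finite and arbitrarily dependent, $X_k$ is a function of $T_k$, and the channel acts on $(X_1,X_2)$. Only $P_{T_1X_2}$ and $P_{T_2X_1}$ matter, so by Carathéodory's theorem $|\mathcal T_k|\le|\mathcal X_1||\mathcal X_2|+2$ suffices.

**Theorem 1.** *For every deaf channel:*

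(a) *$\mathcal{CD}\subseteq\mathcal{CD}_{\rm out}$.*

(b) *If $(R_1,R_2,D_1,D_2)\in\mathcal{CD}_{\rm out}$, then $(R_1/2,R_2/2,D_1,D_2)\in\mathcal{CD}_{\rm ol}$.*

(c) *If the echo law is local, then $\mathcal{CD}=\mathcal{CD}_{\rm ol}$.*

Given a channel $K$ and an echo law $\Gamma$, let $K\times\Gamma$ be the channel in which the Txs use $K$ and $\Gamma$ independently in parallel. Its Rx output, states and distortion functions are those of $K$.

Suppose that $K$ is deaf and $\Gamma$ is non-signaling. Then $K\times\Gamma$ is deaf. It has the same regions $\mathcal{CD}_{\rm ol}$ and $\mathcal{CD}_{\rm out}$ as $K$, because in (1) and (2) each additional echo is independent noise once its own input is known. By Proposition 1, the known inner bounds gain nothing from $\Gamma$.

**Theorem 2.** *Let $\Gamma$ be a non-signaling echo law. There is a deaf channel $K$ with a local echo law such that $\mathcal{CD}(K\times\Gamma)\ne\mathcal{CD}_{\rm ol}(K\times\Gamma)$ if and only if $\Gamma$ is not local.*

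**Theorem 3.** *Let $K$ be deaf, with $Y=(Y_1,Y_2)$ and $Y_k$ a function of $X_k$. Then*
$$\overline{\bigcup_\Gamma\mathcal{CD}(K\times\Gamma)}=\mathcal{CD}_{\rm out}(K),$$
*where the union is over all finite non-signaling echo laws.*

Proposition 1 and Theorems 1–3 are proved in Appendices A–D.

**Remark 1.** A strict gap to the known inner bounds on a deaf channel persists on all sufficiently close decoupled channels. By Proposition 1, those bounds stay close to $\mathcal{CD}_{\rm ol}$, which varies continuously. On the other hand, a fixed code can serve as one symbol of an outer MAC code, and its mutual informations and distortions are continuous in the channel law.

The first example shows that the factor two is attained.

**Example 1.** Let $X_k=(Q_k,A_k)\in\mathbb F_q^2$ and $Y=(Q_1,Q_2)$. Let $S_1,Z_1$ be constant, and let $S_2$ be uniform on $\mathbb F_q$, with Hamming distortion. The echo $Z_2$ equals $S_2$ if
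$$A_1+A_2=Q_1Q_2,\tag{3}$$
and is an independent uniform symbol otherwise. Attach the non-signaling law $\Gamma$ whose two outputs are uniform subject to their sum being the product of its two inputs.

Each Tx feeds its next message symbol to $\Gamma$. It then sends that symbol as $Q_k$ and the output of $\Gamma$ as $A_k$. This achieves $(\log q,\log q,0,0)$.

In $\mathcal{CD}_{\rm ol}$ we have $D_2\ge(1-1/q)\Pr[\text{(3) fails}]$. Two inputs of Tx 1 with $q_1\ne q_1'$ and two inputs of Tx 2 with $q_2\ne q_2'$ cannot satisfy (3) in all four combinations, since this would give $(q_1-q_1')(q_2-q_2')=0$. So if $D_2=0$, then for each value of $T$ one of $Q_1,Q_2$ is constant. Hence
$$R_1+R_2\le\log q,$$
which is half the achievable sum rate.

If instead $R_1=R_2=\log q$, then $(Q_1,Q_2)$ is uniform given $T$. The probability of (3) is then largest when each $A_k$ is a function of $Q_k$. The pairs $(q_1,q_2)$ satisfying (3) contain no $2\times2$ rectangle, so there are at most $q^{3/2}+q$ of them [17]. Thus the known bounds require $D_2\ge(1-q^{-1})(1-q^{-1/2}-q^{-1})$, which tends to one as $q\to\infty$.

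The second example involves no game.

**Example 2.** Each Tx sends a BPSK symbol $X_k\in\{\pm1\}$ on each of $L+1$ subcarriers. On every subcarrier, the echoes are
$$Z_1=S\,\frac{X_1+X_2}{2}+\mathrm jS'\,\frac{X_1-X_2}{2},\qquad Z_2=S\,\frac{X_1+X_2}{2}+S'\,\frac{X_1-X_2}{2}.\tag{4}$$
Here $S$ is a target in the sum beam, and $S'$ is clutter in the difference beam. They are uniform on $\{\pm1,\pm\mathrm j\}$ and independent of each other and across subcarriers.

The Rx listens only to subcarrier 0. It observes the two inputs through independent erasure links, each of which delivers its symbol with probability $c>0$. Both Txs estimate the target on subcarrier 0 under Hamming distortion. We call the other $L$ subcarriers *probing subcarriers*. Every $Z_k$ is uniform for all inputs, so the channel is deaf.

For $p\in[0,1/2]$, let $C_L(p)$ be the largest $R$ with $(R,R,3p/4,3p/4)\in\mathcal{CD}$. Define $C_{\rm ol}(p)$ in the same way from $\mathcal{CD}_{\rm ol}$.

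**Theorem 4.** *In Example 2, put $\rho:=1-2p$.*

(a) *For all $L$ and $c$,*
$$C_{\rm ol}(p)=c\,h\Big(\frac{1-\sqrt\rho}{2}\Big)\le c\Big(1-\frac{\rho}{2\ln2}\Big),\qquad C_L(p)\le c\,h(p).$$

(b) *If $c=1$, then $C_L(p)\to h(p)$ as $L\to\infty$, for every $p$.*

(c) *If $c=1$ and $L\ge2$, then*
$$\lim_{p\to0}\frac{C_L(p)}{C_{\rm ol}(p)}=2\qquad\text{and}\qquad\frac{\rho^2}{2\ln2}\le1-C_L(p)\le9\rho^2.$$

(d) *If $L=0$ and $c<1/2$, then $c-C_0(p)=o(\rho)$ as $\rho\to0$. In particular, $C_0(p)>C_{\rm ol}(p)$ for all sufficiently small $\rho>0$.*

Thus, for $c=1$ and $L=2$, giving up a small rate $r$ lowers the distortion by $\Theta(\sqrt r)$. The known bounds lower it only by $\Theta(r)$. The table gives some rates for this channel.

| $p$ | Bounds of [3]–[6] | Scheme of Section III | Outer bound |
|---|---|---|---|
| $1/4$ | 0.601 | 0.667 | 0.811 |
| $1/8$ | 0.355 | 0.429 | 0.544 |
| $2^{-10}$ | 0.00608 | 0.00978 | 0.01117 |

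## III. Proof of Theorem 4

### A. Distortion and Part (a)

Consider subcarrier 0. If $X_1=X_2$, the estimate $Z_kX_k$ equals $S$. If $X_1\ne X_2$, then $S$ affects no observation, and every estimate is wrong with probability $3/4$. The optimal distortion at both Txs is therefore $\frac34\Pr[X_1\ne X_2]$. So $p$ is the allowed fraction of mismatched symbols.

The function
$$\eta(t):=h\Big(\frac{1-\sqrt t}{2}\Big)=1-\frac1{\ln2}\sum_{i\ge1}\frac{t^i}{2i(2i-1)}\tag{5}$$
is concave and decreasing on $[0,1]$. In (1), let $\mu_k:=\mathbb E[X_k|T]$. The distortion constraint gives $\rho\le\mathbb E[\mu_1\mu_2]\le\frac12\mathbb E[\mu_1^2+\mu_2^2]$. Hence
$$R\le\frac c2\,\mathbb E[\eta(\mu_1^2)+\eta(\mu_2^2)]\le c\,\eta(\rho),$$
with equality possible for $\mu_1=\mu_2=\sqrt\rho$. Theorem 1(a) gives $C_L(p)\le cH(X_1|X_2)\le c\,h(p)=c\,\eta(\rho^2)$. Together with (5), this proves (a) and the lower bound on $1-C_L$ in (c).

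### B. Operations at the Txs

We identify the symbol $(-1)^b$ with the bit $b$. A binary vector $v$ is *shared* if Tx $k$ holds a vector $v_k$ with $v_1\oplus v_2=v$.

Suppose that the Txs send bits $b_1,b_2$ on some subcarrier, and write $Z_k=\mathrm j^{z_k}$. By (4),
$$z_1-z_2\equiv b_1+b_2-2b_1b_2\pmod 4.$$
Tx 1 computes $t_1:=(z_1-b_1)\bmod4$, and Tx 2 computes $t_2:=(z_2+b_2)\bmod4$. Then $t_1-t_2\equiv2b_1b_2\pmod 4$, so
$$\lfloor t_1/2\rfloor\oplus\lfloor t_2/2\rfloor=b_1b_2.\tag{6}$$
One probe thus makes the product $b_1b_2$ shared. In other words, the echo is a PR box.

XORs of shared bits and constants can be computed locally. An AND of shared bits needs two probes [14], since
$$uv=u_1v_1\oplus u_2v_2\oplus u_1v_2\oplus v_1u_2.$$
A pair of probing subcarriers therefore evaluates one AND gate per channel use.

Let $c=1$. Fix a binary $m\times N$ matrix $\mathsf H$ with a right inverse $\mathsf J$. Fix also a map $e:\mathbb F_2^m\to\mathbb F_2^N$ with $\mathsf He(s)=s$ for all $s$. Assume that $e$ has a circuit of XOR gates, constants and $M$ AND gates, where
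$$M\le\lfloor L/2\rfloor N.\tag{7}$$

Transmission takes place in blocks of length $N$, each carrying submessages $w_1,w_2\in\mathbb F_2^m$. Assign the pairs of probing subcarriers to the blocks cyclically. During the $\lfloor L/2\rfloor$ blocks before a given block, its pair evaluates $e$ on the shared vector $w_1\oplus w_2$. Tx $k$ thereby obtains $a_k$, with $a_1\oplus a_2=e(w_1\oplus w_2)$. It then sends
$$x_k=a_k\oplus\mathsf J(w_k\oplus\mathsf Ha_k)\tag{8}$$
on subcarrier 0. The first $\lfloor L/2\rfloor$ blocks carry no data, and their effect vanishes as the number of blocks grows.

### C. Decoding at the Rx

By (8), $\mathsf Hx_k=w_k$, so the Rx decodes without error. Moreover, $x_1\oplus x_2=e(w_1\oplus w_2)$. Under (7), we therefore have
$$C_L(p)\ge\frac mN\quad\text{whenever}\quad p\ge\frac1N\,\mathbb E\,\mathrm{wt}(e(\Sigma)),\tag{9}$$
where $\Sigma$ is uniform on $\mathbb F_2^m$ and wt is the Hamming weight.

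### D. Choice of the Codes: Parts (b) and (c)

*Covering codes.* For $0<p<1/2$, there are binary linear codes of growing length $N$ with covering radius at most $pN$ and redundancy $m$ satisfying $m/N\to h(p)$ [18]. Let $\mathsf H$ be a parity-check matrix, and let $e$ be the coset-leader map. For each fixed code, (7) holds once $L$ is large. This proves (b), the endpoints being trivial.

*Hamming codes.* Let $N=2^m-1$, and let the columns of $\mathsf H$ be all nonzero vectors. Let $e(s)$ be the unit vector at column $s$, with $e(0)=0$. Every coordinate of $e$ is an XOR of monomials in $s$. All monomials together need $2^m-m-1\le N$ AND gates, so $L=2$ suffices.

By (9), rate $m/N$ is achievable at $p=2^{-m}$. These are the points in the table. Time-sharing with $X_1=X_2=1$ gives
$$C_L(p)\ge p\lfloor\log(1/p)\rfloor.$$
As $p\to0$, both this bound and $h(p)$ are asymptotic to $p\log(1/p)$. In contrast, $C_{\rm ol}(p)\sim\frac p2\log(1/p)$. This proves the limit in (c).

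*Repetition codes.* Let $N=2^\nu-1$, $m=N-1$ and $\mathsf Hx=(x_i\oplus x_N)_{i<N}$. Put
$$e(s):=(s,0)\oplus\mathrm{Maj}(s,0)\,\mathbf 1.$$
The majority is the leading bit of the Hamming weight, which can be computed with full adders as in [19]. A chain of $2^{\nu-1}-1$ adders gives the lowest bit and $2^{\nu-1}-1$ carries, on which we recurse. This uses fewer than $N$ adders. Each needs one AND gate, because $\mathrm{Maj}(u,v,w)=u\oplus(u\oplus v)(u\oplus w)$. Again $L=2$ suffices.

The vector $e(\Sigma)$ is distributed as the lighter of $z$ and $z\oplus\mathbf 1$ for uniform $z$. Its expected weight is $(N-\gamma_N)/2$, where $\gamma_N$ is the mean absolute value of a sum of $N$ independent uniform signs. This sum has second moment $N$ and fourth moment at most $3N^2$. Hölder's inequality thus gives
$$\gamma_N\ge\sqrt{N/3}.\tag{10}$$
So rate $1-1/N$ is achievable whenever $\rho\le1/\sqrt{3N}$.

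For $0<\rho\le1/3$, take the largest $N=2^\nu-1$ with this property. Then $3N\ge2N+1>1/(3\rho^2)$, so $1-C_L(p)\le9\rho^2$. The same inequality is trivial for $\rho=0$ and for $\rho>1/3$. This completes (c).

**Remark 2.** The gain tolerates noise. Suppose that each probing echo of Tx 1 has its sign flipped independently with probability $\epsilon$, and put $\beta:=1-2\epsilon$. Take $N=3^d$ and replace Maj by a depth-$d$ tree of three-input majorities. Decoding remains exact. At each level, the correlation with a given leaf is multiplied by $1/2$ for the majority and by $\beta^2$ for its two probes. We obtain $\rho=(\beta^2/2)^d$ at a rate loss of $3^{-d}$. If $\beta^2>2/3$, which is the threshold of [14], time-sharing gives $1-C_L(p)=o(\rho)$ for $c=1$ and $L\ge2$.

### E. No Probing Subcarriers: Part (d)

Now the symbols that perform the computation must also carry data at almost full rate.

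Fix an odd $N$. For $x\in\mathbb F_2^N$, let $a(x)\in\mathbb F_2^{2^N}$ be the unit vector indexed by $x$, and let $b(x):=(\mathrm{Maj}(x'\oplus x))_{x'\in\mathbb F_2^N}$. Then $\langle a(x_1),b(x_2)\rangle=\mathrm{Maj}(x_1\oplus x_2)$.

Let $\ell:=2^N+2m$, and let $\mathsf G$ be an invertible binary $\ell\times\ell$ matrix. We choose $m$ and $\mathsf G$ below. In each block of length $\ell+N$, Tx $k$ has a uniform data symbol $\xi_k=(x_k,r_k)\in\mathbb F_2^N\times\mathbb F_2^m$. The Txs first send
$$u_1=\mathsf G\,(a(x_1),r_1,0),\qquad u_2=(\mathsf G^{-1})^{\mathsf T}(b(x_2),0,r_2).$$
These vectors satisfy $\langle u_1,u_2\rangle=\mathrm{Maj}(x_1\oplus x_2)$. By summing (6) over the $\ell$ positions, the Txs obtain shares $\alpha_1,\alpha_2$ of this bit. In the last $N$ positions, Tx $k$ sends $x_k\oplus\alpha_k\mathbf 1$.

*Choice of $\mathsf G$.* Let $\mathsf G_k$ be the $\ell\times m$ submatrix that multiplies $r_k$ in $u_k$. Draw $\mathsf G$ uniformly among the invertible matrices. Then $\Pr[v\mathsf G_k=0]\le2^{-m}$ for each nonzero row vector $v$.

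Let $E$ be the set of unerased positions among the first $\ell$ on link $k$, and fix $\theta\in(c,1/2)$. The rows of $\mathsf G_k$ indexed by $E$ are linearly dependent with probability at most
$$\Pr[|E|>\theta\ell]+2^{\theta\ell-m}.$$
This decays exponentially in $m$, as does the probability that $\mathsf G_k$ has a zero row. By Markov's inequality, for large $m$ we can fix $\mathsf G$ so that, for both $k$:

- $\mathsf G_k$ has no zero row;
- the rows indexed by $E$ are dependent with probability at most $1/\ell$, so their expected rank is at least $c\ell-1$.

*Rate.* Let $O_k$ be the output of link $k$ during the block. From $(O_k,\alpha_k)$, one obtains the unerased coordinates of $x_k$ and $u_k$. Given the erasure pattern, these are functions of $\xi_k$. Those of $x_k$ have entropy $cN$. Given $x_k$, those of $u_k$ have entropy at least $c\ell-1$. Hence
$$I(\xi_k;O_k)\ge I(\xi_k;O_k\alpha_k)-1\ge c(\ell+N)-2.$$
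The blocks form a memoryless MAC with inputs $\xi_1,\xi_2$. Outer codes with i.i.d. uniform codebooks thus achieve rate $c-2/(\ell+N)$ for each Tx. The transmitted codewords are jointly typical with high probability, so the distortion is that of independent uniform $\xi_1,\xi_2$.

*Distortion.* Every coordinate of $u_k$ is uniform, and $u_1,u_2$ are independent. The first $\ell$ positions therefore contain $\ell/2$ mismatches on average. The last $N$ positions contain $(N-\gamma_N)/2$. So the scheme attains $\rho=\gamma_N/(\ell+N)$.

Time-sharing with the open-loop point $R=c$, $\rho=0$, and using (10), we get
$$c-C_0(p)\le\frac{2\rho}{\gamma_N}\le\rho\sqrt{12/N}$$
for all sufficiently small $\rho$. Since $N$ is arbitrary, (d) follows. ∎

## IV. Summary

Coding for sensing does not require communication between the transmitters. On deaf channels it can double the rates of the known inner bounds, and this factor is sharp. Bell inequalities decide which non-signaling echoes can be useful. We have not determined the whole tradeoff of Example 2 for a fixed number of subcarriers, nor the analogue of Theorem 3 for noisy links.

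## Appendix A: Proof of Proposition 1

In each of the four bounds, $X_1,X_2$ are independent given $U:=(U_0,U_1,U_2)$. Descriptions $(V_k,V_k')$ are generated from $(U,X_k,Z_k)$. In [6] they are called $(V_{k,c},V_{k,p})$. In [4], [5] the variable $V_k'$ is constant, and in [3] both are. Put
$$\sigma_k:=I(U_k;Z_{\bar k}|U_0U_{\bar k}X_{\bar k})-I(V_k;X_kZ_k|UX_{\bar k}Z_{\bar k}).$$
Each bound implies $\sigma_k\ge0$ and
$$\begin{aligned}
R_k&\le\sigma_k+I(X_k;YV_1V_2V'_{\bar k}|UX_{\bar k}),\\
R_1+R_2&\le\sigma_1+\sigma_2+I(X_1X_2;YV_1V_2|U),\\
D_k&\ge\delta_k(U,X_k,Z_k,V_{\bar k}).
\end{aligned}$$
For [4], [5], keep the last term of each minimum and use the Markov chain $V_k-(U,X_k,Z_k)-(X_{\bar k},Z_{\bar k})$. For [6], use its (20a), (20b), (21a) and (22), dropping the subtracted private-description terms.

The first term of $\sigma_k$ is at most $\kappa$. Since $\sigma_k\ge0$, both $\sigma_k$ and the subtracted term are at most $\kappa$. Therefore
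$$I(X_1;V_1V_2V_2'|UX_2)\le I(X_1;Z_2|UX_2)+I(X_1;V_1|UX_2Z_2)\le2\kappa,$$
and symmetrically for Tx 2. The inputs are independent given $U$, so also $I(X_1X_2;V_1V_2|U)\le4\kappa$.

By decoupling, $Y$ is independent of $U$ and the descriptions given the inputs. Hence
$$R_k\le I(X_k;Y|UX_{\bar k})+3\kappa,\qquad R_1+R_2\le I(X_1X_2;Y|U)+6\kappa.$$
Finally,
$$I(S_k;V_{\bar k}|UX_kZ_k)\le I(X_{\bar k}Z_{\bar k};V_{\bar k}|UX_kZ_k)\le\kappa.$$
By Pinsker's inequality, resampling $V_{\bar k}$ from $(U,X_k,Z_k)$ changes the distortion by at most $d_{\max}\sqrt\kappa$. This proves the first claim with $T=U$.

Conversely, $U_0=U_1=U_2=T$ and constant descriptions give (1) in all four bounds. ∎

## Appendix B: Proof of Theorem 1

*Part (a).* Fix a code and put $T_{k,i}:=(W_k,Z_k^{i-1})$. Let $F_i$ consist of both messages and all inputs, states and outputs up to time $i$. Since the channel is deaf, the law of $Z_{2,i}$ given $(F_{i-1},Y_i)$ is $P_{Z_2|X_2}(\cdot|X_{2,i})$. Thus $I(W_1;Z_{2,i}|T_{2,i}Y^i)=0$, and Fano's inequality gives
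$$\begin{aligned}
nR_1-o(n)&\le I(W_1;Y^nZ_2^n|W_2)=\sum_iI(W_1;Y_i|T_{2,i}Y^{i-1})\\
&\le\sum_i\big[H(Y_i|T_{2,i})-H(Y_i|X_{1,i}X_{2,i})\big]=\sum_iI(X_{1,i};Y_i|T_{2,i}).
\end{aligned}$$
The bound on $R_2$ is symmetric.

Given $F_i$, the future echoes of Tx $k$ have the law
$$\prod_{t>i}P_{Z_k|X_k}\big(z_{k,t}\,\big|\,x_{k,t}(w_k,z_k^{t-1})\big).$$
This depends on $F_i$ only through $(T_{k,i},Z_{k,i})$. So $S_{k,i}-(T_{k,i},Z_{k,i})-\hat S_{k,i}$ is a Markov chain, and
$$\mathbb E\,d_k(S_{k,i},\hat S_{k,i})\ge\delta_k(T_{k,i},Z_{k,i}),\tag{11}$$
where $\delta_k$ refers to the state at time $i$. Adjoining a uniform time index to both auxiliary variables and letting $n\to\infty$ proves (a).

*Part (b).* Take variables satisfying (2), and choose $T=T_2$ in (1). This is allowed because $X_2$ is a function of $T_2$. The rates $(R_1,0)$ and the distortion $D_2$ satisfy (1). Since $S_1-(X_1,X_2,Z_1)-T_1$ is a Markov chain, we also have
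$$\delta_1(T_2,X_1,Z_1)\le\delta_1(X_1,X_2,Z_1)\le\delta_1(T_1,Z_1)\le D_1.$$
Hence $(R_1,0,D_1,D_2)\in\mathcal{CD}_{\rm ol}$. By symmetry, so is $(0,R_2,D_1,D_2)$. The claim follows because $\mathcal{CD}_{\rm ol}$ is closed and convex.

*Part (c).* We may realize the channel as follows without changing its law. Draw $\Lambda_i$ i.i.d. and set $Z_{k,i}=f_k(X_{k,i},\Lambda_i)$. Draw $Y_i$ independently from $P_{Y|X_1X_2}$. Then draw the states from their conditional law given the current inputs and outputs.

Put $T_i:=\Lambda^{i-1}$. Each $T_{k,i}$ is a function of $(W_k,T_i)$, so $T_{1,i}$ and $T_{2,i}$ are independent given $T_i$.

Given $\Lambda^n$, the code is a code without feedback for $P_{Y|X_1X_2}$. The standard MAC converse gives the three rate bounds, conditioned on $\Lambda^n$ and averaged over $i$. This conditioning reduces to $T_i$, because $(\Lambda_i,\dots,\Lambda_n)$ is independent of $(T_i,X_{1,i},X_{2,i},Y_i)$.

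Given $(T_i,X_{k,i})$, the variable $T_{k,i}$ is independent of $(S_{k,i},Z_{k,i})$. The right side of (11) is thus at least $\delta_k(T_i,X_{k,i},Z_{k,i})$. Adjoining the time index gives (1). ∎

## Appendix C: Proof of Theorem 2

If $\Gamma$ is local, so is the echo law of $K\times\Gamma$, and Theorem 1(c) applies.

Suppose that $\Gamma$, with inputs $Q_k$ and outputs $A_k$, is not local. A hyperplane separates it from the local polytope. After rescaling, we obtain a function $\lambda(q_1,q_2,a_1,a_2)\in[0,1/2]$ such that, for independent uniform $Q_1,Q_2$,
$$\mathbb E_\Gamma\lambda<\omega:=\min_{\Gamma'\text{ local}}\mathbb E_{\Gamma'}\lambda.$$

Define $K$ by $X_k=(Q_k,A_k)$ and $Y=(Q_1,Q_2)$, with $S_1,Z_1$ constant. Let $S_2$ be a fair bit under Hamming distortion, and let $Z_2$ be $S_2$ flipped with probability $\lambda(Q_1,Q_2,A_1,A_2)$. Then $Z_2$ is a fair bit for all inputs, so $K$ is deaf and its echo law is local.

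In (1), the optimal estimate is $Z_2$, because $\lambda\le1/2$. Its distortion is $\mathbb E\lambda$. At the rates $R_k=\log|\mathcal Q_k|$, the pair $(Q_1,Q_2)$ is uniform and independent of $T$. The law $P_{A_1A_2|Q_1Q_2}$ is then local, so $\mathcal{CD}_{\rm ol}$ requires $D_2\ge\omega$.

On $K\times\Gamma$, the scheme of Example 1 achieves the same rates with $D_2=\mathbb E_\Gamma\lambda<\omega$. ∎

## Appendix D: Proof of Theorem 3

The inclusion $\subseteq$ follows from Theorem 1(a). For the other inclusion, fix variables as in (2). The rate constraints read $R_k\le H(Y_k|T_{\bar k})$. We may assume that each is strict or that the corresponding rate is zero.

We use the following random-binning result [20, Thm. 1]. If $(A^N,B^N)$ is i.i.d. and $R<H(A|B)$, there are maps $\psi$ with $\lceil2^{NR}\rceil$ values such that $\|P_{\psi(A^N)B^N}-\mathrm{Unif}\times P_{B^N}\|\to0$.

Let $(\mathbf T_1,\mathbf T_2)$ consist of $N$ i.i.d. copies of $(T_1,T_2)$. For any $\epsilon>0$ and large $N$, we obtain indices $M_k=\psi_k(Y_k^N)$ with
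$$\|P_{M_k\mathbf T_{\bar k}}-\pi_k\times P_{\mathbf T_{\bar k}}\|\le\epsilon,\tag{12}$$
where $\pi_k$ is uniform. Values of $M_k$ with probability zero form a fraction of at most $\epsilon$. Removing them at most doubles $\epsilon$ and costs a vanishing rate, so we assume there are none.

Define $\Gamma$ on inputs $(m_1,m_2)$ in two steps.

1. Draw $(\mathbf T_1,\mathbf T_2)$ from its conditional law given $(M_1,M_2)=(m_1,m_2)$, or arbitrarily if this event has probability zero.
2. For each $k$, output $\tilde{\mathbf T}_k\sim P_{\mathbf T_k|M_k=m_k}$, maximally coupled to $\mathbf T_k$.

This law is non-signaling by construction. Also, the index computed from $\tilde{\mathbf T}_k$ always equals $m_k$.

If the inputs of $\Gamma$ have law $P_{M_1M_2}$, then (12) gives
$$\begin{aligned}
\Pr[\tilde{\mathbf T}_1\ne\mathbf T_1]&=\|P_{M_1M_2\mathbf T_1}-P_{M_1M_2}P_{\mathbf T_1|M_1}\|\\
&\le\|P_{M_2\mathbf T_1}-\pi_2\times P_{\mathbf T_1}\|+\|P_{M_1}\times\pi_2-P_{M_1M_2}\|\le2\epsilon,
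\end{aligned}$$
and likewise for Tx 2. Moreover, $\|P_{M_1M_2}-\pi_1\times\pi_2\|\le2\epsilon$. With independent uniform inputs, the law of $(\tilde{\mathbf T}_1,\tilde{\mathbf T}_2)$ is therefore within $6\epsilon$ of the i.i.d. law.

At the end of each block of length $N$, Tx $k$ feeds its next submessage $m_k$ to $\Gamma$. In the next block, it sends the inputs determined by $\tilde{\mathbf T}_k$. It applies the optimal estimator of (2) to each pair $(\tilde T_{k,i},Z_{k,i})$.

The Rx recovers $m_k=\psi_k(Y_k^N)$ without error. As the number of blocks grows, the distortions are at most $D_k+6\epsilon d_{\max}$. Letting $\epsilon\to0$ completes the proof. ∎

## References

[1] M. Kobayashi, G. Caire, and G. Kramer, "Joint state sensing and communication: Optimal tradeoff for a memoryless case," in *Proc. IEEE ISIT*, 2018.

[2] M. Ahmadipour, M. Kobayashi, M. Wigger, and G. Caire, "An information-theoretic approach to joint sensing and communication," *IEEE Trans. Inf. Theory*, vol. 70, no. 2, 2024.

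[3] M. Kobayashi, H. Hamad, G. Kramer, and G. Caire, "Joint state sensing and communication over memoryless multiple access channels," arXiv:1902.03775.

[4] M. Ahmadipour, M. Wigger, and M. Kobayashi, "Coding for sensing: An improved scheme for integrated sensing and communication over MACs," arXiv:2202.00989.

[5] M. Ahmadipour and M. Wigger, "An information-theoretic approach to collaborative integrated sensing and communication for two-transmitter systems," arXiv:2304.01972.

[6] Y. Liu, M. Li, A. Liu, L. Ong, and A. Yener, "Fundamental limits of multiple-access integrated sensing and communication systems," arXiv:2205.05328, version of Nov. 2023.

[7] A. Lapidoth and Y. Steinberg, "The multiple-access channel with causal side information: Common state," *IEEE Trans. Inf. Theory*, vol. 59, no. 1, 2013.

[8] S. Popescu and D. Rohrlich, "Quantum nonlocality as an axiom," *Found. Phys.*, vol. 24, 1994.

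[9] Y. Quek and P. Shor, "Quantum and super-quantum enhancements to two-sender, two-receiver channels," arXiv:1701.03813.

[10] F. Leditzky, M. A. Alhejji, J. Levin, and G. Smith, "Playing games with multiple access channels," *Nature Commun.*, vol. 11, 2020.

[11] O. Fawzi and P. Fermé, "Multiple-access channel coding with non-signaling correlations," arXiv:2206.10968.

[12] Y. Yao and S. A. Jafar, "The capacity region of the multiple access channel with non-signaling assistance," arXiv:2608.13860.

[13] W. van Dam, "Implausible consequences of superstrong nonlocality," *Natural Computing*, vol. 12, 2013.

[14] G. Brassard, H. Buhrman, N. Linden, A. A. Méthot, A. Tapp, and F. Unger, "Limit on nonlocality in any world in which communication complexity is not trivial," *Phys. Rev. Lett.*, vol. 96, 250401, 2006.

[15] T. Philosof and R. Zamir, "On the loss of single-letter characterization: The dirty multiple access channel," *IEEE Trans. Inf. Theory*, vol. 55, no. 6, 2009.

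[16] R. Cramer, I. Damgård, and U. Maurer, "General secure multi-party computation from any linear secret-sharing scheme," in *Proc. EUROCRYPT*, 2000.

[17] T. Kővári, V. T. Sós, and P. Turán, "On a problem of K. Zarankiewicz," *Colloq. Math.*, vol. 3, 1954.

[18] G. D. Cohen, "A nonconstructive upper bound on covering radius," *IEEE Trans. Inf. Theory*, vol. 29, no. 3, 1983.

[19] J. Boyar and R. Peralta, "Tight bounds for the multiplicative complexity of symmetric functions," *Theor. Comput. Sci.*, vol. 396, 2008.

[20] M. H. Yassaee, M. R. Aref, and A. Gohari, "Achievability proof via output statistics of random binning," *IEEE Trans. Inf. Theory*, vol. 60, no. 11, 2014.
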